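# Sharp Bounds for All Accumulation Points of Incremental Gradient Algorithms with Nonvanishing Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the incremental gradient algorithm for a finite sum of smooth nonconvex functions, with stepsizes tending to a limit $\bar\eta>0$. Solodov proved that a bounded run has at least one accumulation point at which the gradient is $O(\bar\eta)$. His estimate covers all accumulation points if the objective values are assumed to converge. We remove this assumption and determine, for every dimension $n$ and every integer order of smoothness $p\ge2$, the optimal power of $\bar\eta$ in a bound valid at all accumulation points. For $p>n\ge3$ it is
$$\frac23\min\left\{\frac{p-n}{p-2},\ \frac{p-n+1}{p}\right\},$$
with a logarithmic factor in the bound when $p=2n-2$. In the plane it is $1/2$ for Lipschitz gradients and $2/3$ for Lipschitz Hessians. For $n\ge3$ and $p\le n$, no positive power is valid. The bounds improve on those known for biased gradient methods, by using the regularity of the incremental error as well as its size. Matching examples require only three partial objective functions.

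**Keywords:** incremental gradient methods, perturbed gradient methods, accumulation points, near-critical values

## 1. Introduction

Our subject is the finite-sum problem
$$\min_{x\in\mathbb R^n} f(x):=\sum_{j=1}^K f_j(x), \tag{1.1}$$
where the functions $f_j$ are smooth but need not be convex. When $K$ is large, as in neural network training, a standard method for (1.1) is the incremental gradient algorithm.

**Algorithm 1.1 (IGA).** *Given $x^0\in\mathbb R^n$ and stepsizes $\eta_i>0$, set $x^{i+1}=T(x^i,\eta_i)$, where $T(x,\eta):=z^{K+1}$ is computed from the minor iterates*
$$z^1=x,\qquad z^{j+1}=z^j-\eta\nabla f_j(z^j),\quad j=1,\dots,K.$$

We assume throughout that
$$\lim_{i\to\infty}\eta_i=\bar\eta>0. \tag{1.2}$$
Exact stationarity is then out of reach even for quadratics [6]. For Lipschitz gradients and bounded iterates, Solodov [10, Theorem 2.2] showed that *some* accumulation point $\bar x$ satisfies $\|\nabla f(\bar x)\|\le C\bar\eta$, and that all of them do if $\{f(x^i)\}$ converges. Since IGA is not a descent method, the latter hypothesis is hard to verify. Without it, the theorem does not say how good an arbitrary late iterate is.

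Later complexity results for smooth nonconvex sums, such as [5, 7], bound the average of the squared gradient norms. They too allow large gradients to recur forever. Attraction properties of gradient-type methods with nonvanishing errors are studied in [11]. For tame objectives, [4] shows that all late iterates are near the critical set when the stepsize is small, and [1] obtains, for semialgebraic objectives, a bound in terms of the error level with an exponent depending on the function.

The closest quantitative result is due to Tadić and Doucet [12, Theorem 2.1]. They consider gradient methods with diminishing stepsizes and a bias of asymptotic size $\varepsilon$. If $f$ has $p>n$ derivatives, they prove that
$$\limsup_i f(x^i)-\liminf_i f(x^i)\le C\varepsilon^{q_0},\qquad \limsup_i\|\nabla f(x^i)\|\le C\varepsilon^{q_0/2},\qquad q_0:=\frac{p-n}{p-1}. \tag{1.3}$$
One cycle of IGA is a gradient step with a bias of order $\bar\eta$, so (1.3) with $\varepsilon=\bar\eta$ is the natural benchmark.

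We address two questions. Which power of $\bar\eta$ bounds the gradient at *every* accumulation point of IGA? Does the particular form of the incremental error help? For $p\ge n\ge3$, put
$$q:=\min\left\{\frac{p-n}{p-2},\ \frac{p-n+1}{p}\right\}, \tag{1.4}$$
and define
$$\kappa(n,p):=\begin{cases}1,&n=1,\\ 1/2,&n=2,\ p=2,\\ 2/3,&n=2,\ p\ge3,\\ 0,&n\ge3,\ p\le n,\\ 2q/3,&n\ge3,\ p>n.\end{cases} \tag{1.5}$$
In Section 2 we prove that every accumulation point satisfies $\|\nabla f(\bar x)\|\le C\bar\eta^{\kappa(n,p)}$, with a logarithmic factor when $p=2n-2\ge4$ (Theorem 2.3). In Section 3 we prove that no larger exponent is valid (Theorem 3.1).

For $p>n\ge3$ we have $q>q_0$, and we improve both exponents in (1.3). For example, when $(n,p)=(3,5)$ the gradient exponent rises from $1/4$ to $2/5$. When $(n,p)=(2,3)$ it rises from $1/4$ to $2/3$. The case $n=p=2$ uses only the smoothness assumed in [10] and is not covered by (1.3).

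As in [10], we view IGA as a perturbed gradient method. From [12] we take the idea of bounding the oscillation of the objective by the measure of a set of near-critical values. The main new step is to apply this idea to a corrected objective, built by approximately integrating the incremental error on all dyadic scales. Our examples adapt Whitney's self-similar construction [13], whose relevance to recurrence in gradient systems is known from [3]. They are driven by the order-dependent second-order term of $T$, which is familiar in the shuffling literature (see, e.g., [8]). Periodic behavior caused by a nonconservative update has also been observed for federated averaging [2].

Our notation is as follows. The norm $\|\cdot\|$ is Euclidean, and $e_1,e_2,\dots$ are the coordinate vectors. For an integer $p\ge2$, the class $\mathcal C^p$ consists of the functions on $\mathbb R^n$ with locally Lipschitz derivatives of order $p-1$. Thus $\mathcal C^2$ means a locally Lipschitz gradient, and $C^p\subset\mathcal C^p$. We write $\|\phi\|_p$ for the largest supremum norm of the partial derivatives of $\phi$ of orders $0,\dots,p$. The letters $C,c$ denote positive constants that may change from line to line.

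We shall need the following theorem of Yomdin.

**Lemma 1.1** ([14]; see also [15, Chapter 1]). *There is a number $N(n,p)$ with the following property. For every polynomial $P$ on $\mathbb R^n$ of degree less than $p$, every cube $S$ of side $d$, and every $\gamma>0$, the set*
$$\{P(x): x\in S,\ \|\nabla P(x)\|\le\gamma\}$$
*can be covered by $N(n,p)$ intervals of length $\gamma d$.*

## 2. Convergence analysis

Let $f_j\in\mathcal C^p$, and suppose that all iterates, including the minor ones, lie in a bounded set $D$. Replacing $f_j(x)$ by $r^{-2}f_j(x_*+rx)$ transforms IGA into itself with the same stepsizes, so we may assume that $D\subset[0,1]^n$. We also multiply each $f_j$ by a smooth cutoff equal to one near $[0,1]^n$. This does not affect the iterates, and it makes all derivative bounds and Lipschitz constants global. In this section, constants depend only on these bounds and on $n,p,K$.

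We begin with the structure of the error. The bound on $\|\delta\|$ is [10, Proposition 2.1]. Our results rest on properties (b) and (c).

**Proposition 2.1.** *We have $T(x,\eta)=x-\eta w_\eta(x)$ with*
$$w_\eta(x)=\nabla f(x)-\eta\,\delta(x,\eta),$$
*where $\delta$ is continuous. There are constants $B,L$ such that, for $0<\eta\le1$:*

*(a) $\|\delta(x,\eta)\|\le B$, and $w_\eta$ and $\nabla f$ are $L$-Lipschitz;*

*(b) $|\partial_k\delta_l-\partial_l\delta_k|\le B$ for all $k,l$ and almost all $x$;*

*(c) if $p\ge3$, then $\delta(\cdot,\eta)$ is $B$-Lipschitz.*

**Proof:** Here $w_\eta(x)=\sum_j\nabla f_j(z^j)$, and continuity is clear. Suppose first that the $f_j$ are twice continuously differentiable. Induction on $j$ gives $z^j=x+O(\eta)$ and $\partial z^j/\partial x=I+O(\eta)$. Hence
$$w_\eta=\nabla f+O(\eta),\qquad \frac{\partial w_\eta}{\partial x}=\sum_{j=1}^K\nabla^2f_j(z^j)+O(\eta). \tag{2.1}$$
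This proves (a). The sum in (2.1) is symmetric wherever the points $z^j$ lie, which gives (b). If $p\ge3$, the sum equals $\nabla^2f(x)+O(\eta)$, which gives (c).

For $p=2$, mollify the $f_j$. The constants in (2.1) involve only bounds on first and second derivatives, and for fixed $\eta$ the mollified fields $\delta$ converge uniformly. So (a) passes to the limit, and (b) does so in the sense of distributions. Since $\delta(\cdot,\eta)$ is Lipschitz for fixed $\eta$, (b) holds almost everywhere. □

We now analyze any perturbed gradient method with these properties. Up to and including Theorem 2.2, let $f\in\mathcal C^p$, and let $\{x^i\}\subset[0,1]^n$ satisfy $x^{i+1}=x^i-\eta_iw_{\eta_i}(x^i)$ and (1.2). We assume that $\bar\eta$ is below a sufficiently small constant. Write $w:=w_{\bar\eta}$ and $\delta:=\delta(\cdot,\bar\eta)$. Let $\Omega$ be the set of accumulation points, and set
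$$g:=\max_\Omega\|\nabla f\|,\qquad h:=\max_\Omega f-\min_\Omega f .$$
Taking limits of successors and predecessors along convergent subsequences shows that $T(\Omega,\bar\eta)=\Omega$.

By the *path* of a sequence we mean the oriented polygonal line through its terms. Let $x$ lie on a nontrivial edge $[x^i,x^{i+1}]$ with unit direction $v$. For large $i$ we have $L\eta_i\le1/3$, so
$$\|w_{\eta_i}(x)-w_{\eta_i}(x^i)\|\le\tfrac13\|w_{\eta_i}(x^i)\|.$$
It follows that $\langle w_{\eta_i}(x),v\rangle\le-\frac12\|w_{\eta_i}(x)\|$, and therefore
$$\langle w(x),v\rangle\le-\tfrac12\|w(x)\|+\tau_i,\qquad \tau_i:=\tfrac32\max_{[0,1]^n}\|w_{\eta_i}-w\|\to0. \tag{2.2}$$
After discarding finitely many iterates, we also have
$$\langle\nabla f(x),v\rangle\le-\tfrac12\|\nabla f(x)\|+2B\bar\eta. \tag{2.3}$$
Both inequalities hold as well along orbits of $T(\cdot,\bar\eta)$, with $\tau_i=0$.

**Lemma 2.1.** *There are constants $C_0,c_0>0$ with the following property. Suppose that $g\ge C_0\bar\eta$, and choose $\bar x\in\Omega$ with $\|\nabla f(\bar x)\|=g$. Let $\mathcal B$ be the closed ball about $\bar x$ of radius $r=c_0g$ if $p=2$, and $r=c_0\sqrt g$ if $p\ge3$. Then*
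$$\|w\|\ge c_0g/2\ \text{ on }\mathcal B,\qquad \langle\nabla f,v\rangle\le-c_0g/4\ \text{ along the above paths within }\mathcal B. \tag{2.4}$$
*If $p\ge3$, then also $h\ge cg^{3/2}$.*

**Proof:** By (2.3), for (2.4) it suffices to prove that $\|\nabla f\|\ge c_0g$ on $\mathcal B$, and then to take $C_0\ge8B/c_0$. For $p=2$ this follows from the Lipschitz continuity of $\nabla f$.

Let $p\ge3$, and let $L'$ be a Lipschitz constant of $\nabla^2f$. Choose an orbit $\{y^k\}_{k\in\mathbb Z}\subset\Omega$ of $T(\cdot,\bar\eta)$ with $y^0=\bar x$. If $C_0\ge B$, then $\|w(y^k)\|\le2g$ and $\|y^k-\bar x\|\le2g\bar\eta|k|$. Choose a unit eigenvector $u$ of $\nabla^2f(\bar x)$, with eigenvalue $\lambda$, such that $\langle\nabla f(\bar x),u\rangle\ge g/\sqrt n$. Put
$$a_k:=\langle\nabla f(\bar x),u\rangle+\lambda\langle y^k-\bar x,u\rangle,\qquad E:=\frac g{2\sqrt n},\qquad N:=\left\lfloor\frac{c_1}{\bar\eta\sqrt g}\right\rfloor .$$
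For $c_1$ small and $C_0$ large, Taylor's formula gives
$$|\langle w(y^k),u\rangle-a_k|\le B\bar\eta+2L'c_1^2g\le E,\qquad |k|\le N.$$
Since $g$ is bounded and $\bar\eta$ is small, we have $N\ge1$ and $\bar\eta|\lambda|<1$.

For $|k|\le N$, the numbers $b_k:=a_k-E$ satisfy
$$b_0\ge E,\qquad b_k\le\langle w(y^k),u\rangle\le2g,\qquad b_{k+1}=b_k-\bar\eta\lambda\langle w(y^k),u\rangle .$$
If $\lambda\le0$, then $b_{k+1}\ge(1+\bar\eta|\lambda|)b_k$, and we iterate forward to $b_N$. If $\lambda>0$, then $b_k\ge b_{k+1}/(1-\bar\eta\lambda)$, and we iterate backward to $b_{-N}$. In both cases $(1+\bar\eta|\lambda|)^NE\le2g$. As $N\bar\eta\ge c_1/(2\sqrt g)$, we obtain $|\lambda|\le C\sqrt g$. Thus, for $x\in\mathcal B$ and $c_0$ small,
$$\langle\nabla f(x),u\rangle\ge g/\sqrt n-Cc_0g-L'c_0^2g/2\ge c_0g .$$
This proves (2.4).

The steps of $\{y^k\}$ have length at most $2g\bar\eta\le r/2$. By (2.4), each step within $\mathcal B$ lowers $f$ by at least a fixed positive amount. Hence there is a first $k>0$ with $\|y^k-\bar x\|\ge r/2$, and the path from $y^0$ to $y^k$ lies in $\mathcal B$. Therefore $h\ge f(y^0)-f(y^k)\ge c_0gr/8$. □

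In the plane we combine property (b) with Green's formula, in the spirit of Bendixson's criterion for periodic orbits.

**Theorem 2.1.** *If $n\le2$, then $g\le C\bar\eta^{\kappa(n,p)}$.*

**Proof:** Let $n=1$, and suppose that $w(\bar x)\ne0$ for some $\bar x\in\Omega$. By (2.2), all late edges meeting a small interval about $\bar x$ point in the same direction. Those starting in the interval have lengths bounded away from zero. So the path leaves the interval and cannot return, a contradiction. Hence $w=0$ on $\Omega$, and $g\le B\bar\eta$.

Let $n=2$. We may assume that $g\ge C_0\bar\eta$, and we use the notation of Lemma 2.1. For $0<\tau<c_0g/4$, define
$$w^\tau:=\max\{0,\,1-\tau/\|w\|\}\,w,$$
with $w^\tau=0$ where $w=0$. This field is $L$-Lipschitz. As $\tau\to0$, its Jacobian tends to that of $w$ almost everywhere on $\{w\ne0\}$, and it vanishes on $\{w=0\}$. By (b) and dominated convergence, we can fix $\tau$ so that
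$$\int_{[0,1]^2}|\partial_1w^\tau_2-\partial_2w^\tau_1|\,dx\le2B\bar\eta . \tag{2.5}$$
Discard finitely many iterates so that $\tau_i\le\tau/2$. Then (2.2) and (2.4) give
$$\langle w^\tau,v\rangle\le0\ \text{ on the whole path},\qquad \langle w^\tau,v\rangle\le-c_0g/16\ \text{ on its part in }\mathcal B. \tag{2.6}$$

Fix $0<\rho<r/2$. Start from an iterate very close to $\bar x$, and follow the path to the first point $a$ at distance $\rho$ from $\bar x$. By (2.4), this point exists, and $f(a)<f(\bar x)$ if the starting iterate is close enough. Choose a later iterate $b$ with $\|b-\bar x\|<\rho$ and $f(b)>f(a)$.

The path from $a$ to $b$ is a walk in a finite directed plane graph. Erasing its loops leaves a simple polygonal arc from $a$ to $b$ on which (2.4) and (2.6) still hold. Since $f(b)>f(a)$, this arc contains a point outside $\mathcal B$. Take the subarc from the last intersection with the segment $[a,b]$ before that point to the first intersection after it. Together with a piece of $[a,b]$, it forms a simple closed polygon in $[0,1]^2$.

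The subarc has length at least $r/2$ inside $\mathcal B$, and the closing piece has length at most $2\rho$. Green's formula, (2.5) and (2.6) yield
$$c_0gr/32\le2B\bar\eta+2\rho\max\|w\|.$$
Letting $\rho\to0$ gives $gr\le C\bar\eta$. This means $g^2\le C\bar\eta$ if $p=2$, and $g^{3/2}\le C\bar\eta$ if $p\ge3$. □

In higher dimensions a simple closed curve can wind many times, and this argument is unavailable. Instead we absorb most of the error into the objective. By (c), on a cube of side $\rho$ the field $\delta$ is within $O(\rho)$ of the gradient of an affine function. We join these affine functions across thin layers along the faces of dyadic cubes.

**Theorem 2.2.** *Let $p>n\ge3$, and let $q$ be given by (1.4). Then $h\le C\bar\eta^q$ if $p\ne2n-2$, and $h\le C\bar\eta^{q}\log(1/\bar\eta)$ if $p=2n-2$.*

**Proof:** Put
$$\rho_k:=2^{-k},\qquad d_k:=(\bar\eta\rho_k^2)^{1/p},$$
and let $m\ge1$ be the largest integer with $\rho_m^{p-2}\ge\bar\eta$. Then $d_k\le\rho_k$ for $k\le m$, and $d_m\ge\rho_m/2$.

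Let $\mathcal D_k$ be the family of closed dyadic subcubes of $S_0:=[0,1]^n$ of side $\rho_k$. Write $c_S$ for the center of a cube $S$ and $\hat S$ for its parent. Define affine functions $\ell_S$ recursively by
$$\nabla\ell_S=\delta(c_S),\qquad \ell_{S_0}(c_{S_0})=0,\qquad \ell_S(c_S)=\ell_{\hat S}(c_S).$$
By (c), on each $S\in\mathcal D_k$ with $k\ge1$ we have
$$|\ell_S-\ell_{\hat S}|\le C\rho_k^2,\qquad \|\nabla\ell_S-\nabla\ell_{\hat S}\|+\|\delta-\nabla\ell_{\hat S}\|\le C\rho_k. \tag{2.7}$$
Choose smooth functions $0\le\chi_S\le1$, compactly supported in the interior of $S$, with $\|\nabla\chi_S\|\le C/d_k$ and with $\chi_S=1$ at all points of $S$ farther than $d_k$ from $\partial S$. Define
$$\Phi:=\ell_{S_0}+\sum_{k=1}^m\sum_{S\in\mathcal D_k}\chi_S(\ell_S-\ell_{\hat S}),\qquad F:=f-\bar\eta\Phi,\qquad F_S:=f-\bar\eta\ell_{\hat S}.$$
By (a) and (2.7), $|F-f|\le C\bar\eta$ on $S_0$.

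Given $x\in S_0$, choose cubes $S_0\supset S_1\supset\dots\supset S_m\ni x$ with $S_j\in\mathcal D_j$. Let $k\ge1$ be the least index with $\operatorname{dist}(x,\partial S_k)\le d_k$. It exists because $d_m\ge\rho_m/2$. The terms of index less than $k$ telescope, so near $x$
$$\Phi=\ell_{S_{k-1}}+\sum_{j=k}^m\chi_{S_j}(\ell_{S_j}-\ell_{S_{j-1}}).$$
By (2.7), $\bar\eta$ times the $j$th summand is $O(\bar\eta\rho_j^2)=O(d_j^p)$, and its gradient is $O(\bar\eta\rho_j^2/d_j)=O(d_j^{p-1})$. These bounds decrease geometrically in $j$. Also $\bar\eta\rho_k\le d_k^{p-1}$. With $S=S_k$, we conclude that
$$|F(x)-F_S(x)|\le Cd_k^p,\qquad \|\nabla F(x)-w(x)\|+\|\nabla F_S(x)-w(x)\|\le Cd_k^{p-1}. \tag{2.8}$$

Now let $\min_\Omega F<t<\max_\Omega F$. The path passes from $\{F<t\}$ to $\{F=t\}$ at arbitrarily late times. At the first point $x$ of arrival, the direction $v$ of the incoming edge satisfies $\langle\nabla F(x),v\rangle\ge0$. Choose a passage so late that $\tau_i\le d_m^{p-1}$, and let $k,S$ be associated with $x$ as above. By (2.2) and (2.8), $\|w(x)\|\le Cd_k^{p-1}$. Hence
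$$x\in S,\quad \operatorname{dist}(x,\partial S)\le d_k,\quad \|\nabla F_S(x)\|\le Cd_k^{p-1},\quad |t-F_S(x)|\le Cd_k^p. \tag{2.9}$$

We estimate the measure of the set of all such $t$. For fixed $S\in\mathcal D_k$, the boundary layer in (2.9) is covered by $C(\rho_k/d_k)^{n-1}$ cubes of side $d_k$. On each of them, the Taylor polynomial of $F_S$ of degree $p-1$ approximates $F_S$ within $Cd_k^p$, and its gradient approximates $\nabla F_S$ within $Cd_k^{p-1}$. By Lemma 1.1, the values $t$ arising from one such cube lie in a bounded number of intervals of length $Cd_k^p$. Since $\mathcal D_k$ has $\rho_k^{-n}$ members,
$$\max_\Omega F-\min_\Omega F\le C\sum_{k=1}^m\rho_k^{-1}d_k^{p-n+1}=C\bar\eta^\alpha\sum_{k=1}^m\rho_k^{2\alpha-1},\qquad \alpha:=\frac{p-n+1}p .$$

If $p>2n-2$, then $2\alpha>1$ and $q=\alpha$, so the right-hand side is $O(\bar\eta^q)$. If $p<2n-2$, the last term dominates, and it is of order $\rho_m^{p-n}\le C\bar\eta^{(p-n)/(p-2)}=C\bar\eta^q$. If $p=2n-2$, then $q=\alpha$ and there are $m=O(\log(1/\bar\eta))$ equal terms. Since $|F-f|\le C\bar\eta$ and $q<1$, the theorem follows. □

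We can now state the main result for IGA.

**Theorem 2.3.** *Let $f_1,\dots,f_K\in\mathcal C^p$ with $p\ge2$, and let $D\subset\mathbb R^n$ be bounded. There is a constant $C$, independent of the stepsizes and of the starting point, with the following property. If a sequence generated by IGA satisfies (1.2) and lies in $D$ together with its minor iterates, then every accumulation point $\bar x$ satisfies*
$$\|\nabla f(\bar x)\|\le C\bar\eta^{\kappa(n,p)}.$$
*In the case $p=2n-2\ge4$, the right-hand side is to be multiplied by $\log^{2/3}(2+1/\bar\eta)$.*

**Proof:** The gradient is bounded on $D$. This settles the case $\kappa=0$, and it allows us to assume that $\bar\eta$ is small. By Proposition 2.1 the preceding analysis applies. For $n\le2$ use Theorem 2.1. For $p>n\ge3$, Lemma 2.1 gives $g\le C(\bar\eta+h^{2/3})$, and Theorem 2.2 bounds $h$. □

*Remark 2.1.* For $K=2$ and a small constant stepsize $\eta$, the linear bound holds at every accumulation point. Indeed, the functions $\varphi_j:=\frac12\|\cdot\|^2-\eta f_j$ are strongly convex, and IGA reads $\nabla\varphi_2^*(x^{i+1})=\nabla\varphi_1(x^i)$, where $*$ denotes the convex conjugate. This is the d.c. algorithm [9] for $\varphi_2^*-\varphi_1$. Adding the two convexity inequalities shows that each step lowers this function by at least $c\|x^{i+1}-x^i\|^2$. Hence $w=0$ on $\Omega$. Three functions are therefore necessary in the constant-stepsize examples below.

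## 3. Optimality of the exponents

For $n=1$, optimality follows from a quadratic example of the kind given in [6]. With $f_1=(x+1)^2/2$, $f_2=(x-1)^2/2$ and a constant stepsize $\eta<1$, IGA converges to $\eta/(2-\eta)$, where $f'\ge\eta$.

Let $n\ge2$. We shall construct a closed curve along which IGA moves forever. On most of the curve the incremental error slowly pushes the iterates uphill, and the height gained is then lost in one steep descent. Until Theorem 3.1, all functions and curves are of class $C^\infty$.

We use two elementary devices. Let $\gamma(\sigma)$ be an embedded curve, and let $\hat\sigma$ be a smooth function near it with $\hat\sigma(\gamma(\sigma))=\sigma$. Suppose that values $E(\sigma)$ and vectors $v(\sigma)$ satisfy $E'=\langle v,\gamma'\rangle$. Then
$$\mathcal E(x):=E(\hat\sigma(x))+\big\langle v(\hat\sigma(x)),\,x-\gamma(\hat\sigma(x))\big\rangle \tag{3.1}$$
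has value $E(\sigma)$ and gradient $v(\sigma)$ at $\gamma(\sigma)$. Also, if several locally defined functions have the prescribed values and gradients along a curve, so does their combination by a partition of unity. We call this *patching*.

Let $Q:=[-1,1]^m$, where the dimension $m\ge2$ will be $n$ or $n-1$. Fix a function $u(x)$ of $x_1$ alone, equal to $0$ for $x_1\le-1/2$ and to $1$ for $x_1\ge1/2$. A function $\phi$ has *height* $a$ if $\phi-au$ is compactly supported in the interior of $Q$. A *track* is an embedded curve that coincides with the $x_1$-axis outside a compact subset of the interior of $Q$, oriented from $x_1=-\infty$ to $x_1=+\infty$. Finally, let
$$V(x):=x_2e_1,$$
and extend (1.4) by setting $q:=1$ for $n=2$.

**Lemma 3.1.** *Let $p\ge n\ge2$ and $q'>q$. For every sufficiently large $A$, there exist a track $\Gamma$ in $\mathbb R^n$ and a function $\phi$ of height $a$ such that*
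$$\nabla\phi=V\ \text{ on }\Gamma,\qquad \|\phi\|_p\le A,\qquad a\ge A^{1-q'}.$$
*For $n=2$, one fixed pair $(\Gamma,\phi)$ serves for all large $A$.*

**Proof:** For any track $\Gamma$, formula (3.1) and patching give a function of height $\int_\Gamma x_2\,dx_1$ whose gradient on $\Gamma$ is $V$. For $n=2$ it is enough to choose a track for which this integral is positive.

Let $n\ge3$. Since
$$1-q=\max\left\{\frac{n-2}{p-2},\ \frac{n-1}p\right\},$$
we give one construction for each fraction. Both use the following tracks, modeled on [13].

*Self-similar tracks.* Divide $Q\subset\mathbb R^m$ into $M=J^m$ equal cubes. Let $Q_i=S_i(Q)$ be the concentric cubes of half their side, where $S_i(x)=c_i+\lambda x$ and $\lambda=1/(2J)$. Write $M=\lambda^{-m'}$. Then $m'<m\le p$, and $m'\to m$ as $J\to\infty$. In this proof constants may depend on $J$, but not on the depth $k$ below.

Choose a track $\Gamma_1$ that meets each $Q_i$ exactly in its central segment $S_i([-1,1]e_1)$, traverses that segment in the direction $e_1$, and is straight near it. For $m=2$, traverse the rows one after another, returning through the gaps between them. For $m\ge3$, join the segments by disjoint arcs outside the cubes. Let $\Gamma_0$ be the axis, and obtain $\Gamma_{k+1}$ from $\Gamma_1$ by replacing the $i$th central segment with $S_i(\Gamma_k\cap Q)$, for each $i$. Then $\Gamma_k$ meets each of the $M^k$ cubes $S(Q)$, where $S=S_{i_1}\circ\dots\circ S_{i_k}$, exactly in its central segment.

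By patching, choose functions $u_i$ of height one such that $u_i=u\circ S_i^{-1}$ on $Q_i$, $u_i$ is constant on every other $Q_j$, and $\nabla u_i=0$ on $\Gamma_1\setminus Q_i$. For $\phi$ of height $a$, put
$$\mathcal I_i\phi:=au_i+(\phi-au)\circ S_i^{-1}.$$
This function has height $a$. It equals $\phi\circ S_i^{-1}$ on $Q_i$ and $au_i$ elsewhere. Consequently, for functions $\phi^{(i)}$ of heights $a^{(i)}$,
$$\Big\|\sum_i\mathcal I_i\phi^{(i)}\Big\|_p\le\lambda^{-p}\max_i\|\phi^{(i)}\|_p+C\max_i|a^{(i)}|. \tag{3.2}$$

*First construction.* Take $m=n$, and $J$ so large that $m'>2$. After perturbing a connecting arc and, if necessary, reflecting in $x_2$, we have $a_1:=\int_{\Gamma_1}x_2\,dx_1>0$. By patching, choose $\phi_1$ of height $a_1$ with $\nabla\phi_1=V$ on $\Gamma_1$ and $\nabla\phi_1=V(c_i)$ on all of $Q_i$. These requirements agree on the central segments. Define
$$\phi_{k+1}:=\phi_1+\lambda^2\sum_i\mathcal I_i\phi_k .$$
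By induction, $\nabla\phi_k=V$ on $\Gamma_k$. Outside the cubes $Q_i$ this is immediate, and for $y\in\Gamma_k\cap Q$ we have
$$\nabla\phi_{k+1}(S_iy)=V(c_i)+\lambda V(y)=V(S_iy).$$
The heights satisfy $a_{k+1}=a_1+M\lambda^2a_k$, so $a_k$ is of exact order $\lambda^{-k(m'-2)}$. By (3.2),
$$\|\phi_{k+1}\|_p\le\lambda^{2-p}\|\phi_k\|_p+Ca_k .$$
As $m'<p$, it follows that $\|\phi_k\|_p\le C\lambda^{-k(p-2)}$. The largest $k$ for which this bound is at most $A$ gives
$$a\ge cA^{(m'-2)/(p-2)}. \tag{3.3}$$

*Second construction.* Take $m=n-1$, and denote points of $\mathbb R^m$ by $y$. Given weights $\alpha_S\in[0,2]$ on the cubes of depth $k$, there is a function $U$ of height $\sum_S\alpha_S$ with these properties:

- on each $S(Q)$, it equals $\alpha_S\,u\circ S^{-1}$ plus a constant;
- its gradient vanishes on the rest of $\Gamma_k$;
- $\|U\|_p\le C\lambda^{-kp}$.

Indeed, at depth zero take a multiple of $u$. At depth $k+1$ take $\sum_i\mathcal I_iU^{(i)}$, where $U^{(i)}$ is the function of depth $k$ for the weights inside $Q_i$. The norm bound follows from (3.2), because the heights are at most $2M^k$ and $M<\lambda^{-p}$.

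Introduce coordinates $(\theta,y)\in(\mathbb R/2\pi\mathbb Z)\times3Q$ on a solid torus in $(-1,1)^n$ by
$$x=\Big(r\cos\theta,\ -r\sin\theta,\ \frac{y_1}{10},\ \frac{y_3}{10},\dots,\frac{y_m}{10}\Big),\qquad r=\frac{5+y_2}{10}.$$
With $s(y):=r^2/2$, we have the identity of one-forms
$$x_2\,dx_1=\tfrac12d(x_1x_2)+s(y)\,d\theta. \tag{3.4}$$
Lift $\Gamma_k\cap2Q$ to the torus by setting $\theta=2\pi u(S^{-1}y)$ on each $S(Q)$, and $\theta=0$ elsewhere. The lift is a smooth embedded arc that makes one full turn for each cube of depth $k$.

Take the weights $\alpha_S:=2\pi s(S(0))\in[1/2,2]$. Let $\zeta$ be compactly supported in the interior of $Q$ and equal to one on $\frac34Q$. Set
$$Z(\theta,y):=\zeta(y)\big[\sin(\theta-2\pi u(y))-\sin\theta\big],$$
$$\tilde\phi:=\tfrac12x_1x_2+U(y)+s(y)\Big[\sin\theta+\sum_SZ(\theta,S^{-1}y)\Big].$$
The summands have disjoint supports, so the derivatives of $\tilde\phi$ up to order $p$ are $O(\lambda^{-kp})$.

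For $y$ near the central segment of $S(Q)$, the last bracket equals $\sin(\theta-2\pi u(S^{-1}y))$. On that segment $2\pi s(y)=\alpha_S$, since $y_2$ is constant there. Thus, at points of the lifted segment,
$$d\tilde\phi=\tfrac12d(x_1x_2)+\alpha_S\,d(u\circ S^{-1})+s\,\big(d\theta-2\pi\,d(u\circ S^{-1})\big)=x_2\,dx_1 .$$
On the rest of the lift we have $\theta=0$ and $dU=0$, and (3.4) gives the same conclusion. So $\nabla\tilde\phi=V$ on the whole lift.

Complete the lift to a track in $\mathbb R^n$ by two arcs that are independent of $k$ and do not re-enter $\{y\in2Q\}$. The integral of $x_2\,dx_1$ along this track is $a=\sum_S\alpha_S+O(1)$, which is of exact order $\lambda^{-km'}$ for large $k$. Now patch three functions: $\tilde\phi$ plus a suitable constant on $\{y\in\operatorname{int}2Q\}$, the extension (3.1) near the part of the track outside $\{y\in Q\}$, and $au$ elsewhere, including near the boundary of $[-1,1]^n$ and outside it.

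The part of the track outside $\{y\in Q\}$ does not depend on $k$, so the partition of unity can be chosen independently of $k$. The values prescribed on that part depend on $k$ only through additive constants of size $O(a)$. We obtain $\phi$ of height $a$, with gradient $V$ on the track and $\|\phi\|_p\le C\lambda^{-kp}$. Choosing $k$ as before gives
$$a\ge cA^{m'/p}. \tag{3.5}$$
For $J$ sufficiently large, one of the exponents in (3.3) and (3.5) exceeds $1-q'$. □

We next turn these tracks into exact trajectories of IGA.

**Proposition 3.1.** *Let $p\ge n\ge2$. There are a closed ball $D_0$ and a constant $C$, depending only on $n$ and $p$, with the following property. Fix $\kappa'>\kappa(n,p)$ and a sufficiently small $\mu>0$. For every sufficiently small $\eta>0$, there exist $f_1,f_2,f_3\in C^\infty$, supported in $D_0$ and with $\|f_j\|_p\le C\mu$, and an IGA sequence with constant stepsize $\eta$ that lies in $D_0$ together with its minor iterates and satisfies*
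$$\limsup_{i\to\infty}\|\nabla f(x^i)\|\ge\eta^{\kappa'}.$$

**Proof:** Now $Q=[-1,1]^n$. Fix a function $0\le\omega\le1$ on $\mathbb R$, compactly supported in $(-3,3)$ and equal to one on $[-2,2]$.

*Step 1: the first two functions.* Put $\xi(x):=\prod_j\omega(x_j)$ and
$$f_1:=-\mu\,\xi\,x_1x_2,\qquad f_2:=\tfrac12\mu\,\xi\,x_2^2,\qquad P_j:=I-\eta\nabla f_j,\qquad R:=P_2\circ P_1 .$$
For small $\eta$, these maps are diffeomorphisms equal to the identity outside $3Q$. Let $W:=(I-R^{-1})/\eta$. By the chain rule, the function
$$\Lambda_1:=\big(-f_1+\tfrac\eta2\|\nabla f_1\|^2\big)\circ P_1^{-1}$$
has gradient $(I-P_1^{-1})/\eta$.

On $2Q$ the maps $P_j$ are linear. With $k_\eta:=(1-\mu\eta)^{-1}(1-\mu^2\eta^2)^{-1}$, direct inversion gives
$$R^{-1}(x)=P_1^{-1}(x)+k_\eta\mu\eta\,x_2\,(e_2-\mu\eta e_1),\qquad x\in Q.$$
On the $x_1$-axis we have $\nabla f_2=0$, and hence $R^{-1}=P_1^{-1}$. Setting $\Lambda:=\Lambda_1-k_\eta f_2$ and $\epsilon:=k_\eta\mu^2\eta$, we obtain
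$$W=\nabla\Lambda+\epsilon V\ \text{ on }Q,\qquad W=\nabla\Lambda\ \text{ on the axis and outside }3Q. \tag{3.6}$$
The function $\Lambda$ is supported in $3Q$. It tends to $-f_1-f_2$ with all derivatives as $\eta\to0$, so $\|\Lambda\|_p\le C\mu$.

*Step 2: the descent.* Take $\Gamma,\phi,a$ from Lemma 3.1 with $A=1/\eta$, and put $H:=\epsilon a$. Let $\ell:=1$ if $p\ge3$ and $\ell:=\sqrt\eta$ if $p=2$, and let $b:=\mu/\ell$. Then
$$\|\epsilon\phi\|_p\le2\mu^2,\qquad \mu^2\eta^{q'}\le H\le C\mu^2\ell^2 .$$
For the last inequality we used $a\le A$ if $p\ge3$, and the fact that $a$ is fixed if $p=n=2$. For $0<\beta\le\ell$ and $|t|\le3\ell$, define
$$G_\beta(t):=\int_\beta^t\frac{b(\tau^2-\beta^2)}{1+\eta b\tau}\,d\tau .$$
Then $G_\beta(\beta)=0$, $G_\beta'(\pm\beta)=0$, and $|G_\beta^{(j)}|\le Cb\ell^{3-j}$ for $0\le j\le p$.

The number $G_\beta(-\beta)$ increases strictly with $\beta$ and lies between $b\beta^3$ and $2b\beta^3$. As $\mu$ is small, there is $\beta_0\in(0,\ell/2]$ with $G_{\beta_0}(-\beta_0)=H$. If $q'$ is close enough to $q$ and $\eta$ is small, then (1.5) gives
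$$b\beta_0^2\ge b^{1/3}(H/2)^{2/3}\ge4\eta^{\kappa'}. \tag{3.7}$$

From now on $\eta$ is fixed. Write $y:=x_1-10$ and define
$$\psi_\beta(x):=\Big[\mathbf 1_{\{y<0\}}\big(1-\omega(2y)\big)\,\epsilon\phi(x)+\omega(2y)\,\omega(x_2/\ell)\,G_\beta(x_2)\Big]\prod_{j\ge2}\omega(x_j).$$
This function is smooth and is supported in $[-1,12]\times[-3,3]^{n-1}$. Since $b\ell^{3-p}=\mu$, it satisfies $\|\psi_\beta\|_p\le C\mu$.

*Step 3: the closed curve.* Close $\Gamma\cap\{-5\le x_1\le15\}$ by a fixed arc avoiding $(-5,15)\times(-4,4)^{n-1}$. Parametrize the resulting smooth embedded curve $\gamma_*$ by arc length, with period $\mathcal L$ and with $\gamma_*(\sigma)=(10+\sigma)e_1$ for $|\sigma|\le5$. For $\beta$ near $\beta_0$ and $0<\nu<1/4$, put
$$t(\sigma):=\beta\tanh\Big(\frac\sigma\nu\operatorname{artanh}(\eta b\beta)\Big).$$
The addition formula for $\tanh$ gives
$$t(\sigma+\nu)=\frac{t(\sigma)+\eta b\beta^2}{1+\eta b\,t(\sigma)}=t(\sigma)-\eta G_\beta'(t(\sigma)). \tag{3.8}$$
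Define an $\mathcal L$-periodic curve by $\gamma(\sigma):=\gamma_*(\sigma)+\omega(\sigma)t(\sigma)e_2$ for $|\sigma|\le3$, and $\gamma:=\gamma_*$ on the rest of the period. Set
$$Y(\sigma):=\frac{\gamma(\sigma)-R^{-1}(\gamma(\sigma+\nu))}\eta,\qquad v(\sigma):=Y(\sigma)-\nabla(\Lambda+\psi_\beta)(\gamma(\sigma)).$$
We shall construct $f_3$ with $\nabla f_3(\gamma(\sigma))=Y(\sigma)$, so $v$ is the residual that remains to be corrected. By (3.8),
$$Y=-\frac\nu\eta e_1+G_\beta'(t)\,e_2,\qquad v=-\frac\nu\eta e_1,\qquad\text{for }|\sigma|\le1. \tag{3.9}$$

On $[1/2,\mathcal L-1/2]$, let $\gamma_\beta$ be the arc obtained by replacing $t(\sigma)$ with $\beta\operatorname{sign}\sigma$ in the definition of $\gamma$. As $\nu\to0$, we have $\gamma\to\gamma_\beta$ and $Y\to W\circ\gamma_\beta$ on this interval, with all derivatives and uniformly for $\beta$ near $\beta_0$.

Along $\gamma_{\beta_0}$, the gradient of $\psi_{\beta_0}$ equals $\epsilon V$ in $Q$ and vanishes elsewhere. To check this for $1/2\le|y|\le3/2$, note that the arc has $x_2=-\beta_0$ on the left and $x_2=\beta_0$ on the right. There $G_{\beta_0}$ has derivative zero and values $H$ and $0$, respectively. Together with (3.6), this gives
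$$W=\nabla(\Lambda+\psi_{\beta_0})\quad\text{along }\gamma_{\beta_0}. \tag{3.10}$$

*Step 4: removing the residual.* Consider the circulation
$$\Pi(\beta,\nu):=\int_0^{\mathcal L}\langle v,\gamma'\rangle\,d\sigma=\int_0^{\mathcal L}\langle Y,\gamma'\rangle\,d\sigma .$$
Let $\nu\to0$ with $\beta$ fixed. By (3.9), the contribution of $|\sigma|\le1$ to the second integral tends to $-G_\beta(-\beta)$. By (3.6), the remaining contribution tends to $\epsilon a=H$. The limit $H-G_\beta(-\beta)$ changes sign at $\beta_0$, and $\Pi$ is continuous in $\beta$. Hence for small $\nu$ we can choose $\beta=\beta(\nu)$ with $\Pi(\beta,\nu)=0$ and $\beta(\nu)\to\beta_0$.

With this choice, $E(\sigma):=\int_0^\sigma\langle v,\gamma'\rangle$ is periodic. Moreover, as $\nu\to0$,
$$v,\quad \langle v,\gamma\rangle,\quad E\quad\text{tend to zero uniformly with all derivatives}. \tag{3.11}$$
On $[1/2,\mathcal L-1/2]$ this follows from (3.10). On $[-1,1]$ it follows from (3.9), because $v$ is orthogonal to $e_2$ there, so the rapidly varying function $t$ does not enter.

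Let $O$ be the union of a thin tubular neighborhood of $\gamma_*$ and the box $\{|y|<4,\ |x_j|<2\text{ for }j\ge2\}$. Define $\hat\sigma:O\to\mathbb R/\mathcal L\mathbb Z$ by the nearest-point parameter on the tube and by $\hat\sigma=y$ on the box. The definitions agree on the overlap, and $\hat\sigma(\gamma(\sigma))=\sigma$. Choose a cutoff $\chi$, compactly supported in $O$, that equals one near $\gamma_*\cup\{|y|\le3,\ |x_j|\le1\text{ for }j\ge2\}$. This set contains $\gamma$. Neither $\hat\sigma$ nor $\chi$ depends on $\nu$.

Let $\mathcal E$ be given by (3.1). By (3.11), $\|\chi\mathcal E\|_p\to0$ as $\nu\to0$. Fix $\nu$ so small that $\|\chi\mathcal E\|_p\le\mu$ and $\beta^2\ge\beta_0^2/2$, and set
$$f_3:=\Lambda+\psi_\beta+\chi\mathcal E .$$
Then $\|f_3\|_p\le C\mu$ and $\nabla f_3(\gamma(\sigma))=Y(\sigma)$ for all $\sigma$.

*Step 5: the trajectory.* Put $x^i:=R^{-1}(\gamma(i\nu))$. The first two minor steps take $x^i$ to $\gamma(i\nu)$. The third takes this point to $\gamma(i\nu)-\eta Y(i\nu)=x^{i+1}$. So $\{x^i\}$ is generated by IGA. All iterates, including the minor ones, lie on $\gamma$ or in $3Q$. A fixed ball $D_0$ contains them and all the supports.

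For infinitely many $i$, the parameter $i\nu$ lies in $[0,\nu)$ modulo $\mathcal L$. For these $i$ we have $x^i=\gamma(i\nu)$, the functions $f_1,f_2$ vanish near $x^i$, and the corresponding value of $t$ satisfies $0\le t\le\eta b\beta^2\le\beta/2$. By (3.9) and (3.7),
$$\|\nabla f(x^i)\|\ge|G_\beta'(t)|\ge b\beta^2/2\ge\eta^{\kappa'}.\qquad\square$$

The functions in Proposition 3.1 depend on $\eta$. Our last result removes this dependence, so that a larger exponent is ruled out even when the constant may depend on the problem in an arbitrary way.

**Theorem 3.1.** *Let $n\ge2$, $p\ge2$ and $K\ge3$. There exist compactly supported $f_1,\dots,f_K\in C^p(\mathbb R^n)$, a bounded set $D$, and positive numbers $\bar\eta_l\to0$ with the following property. For each $l\ge1$, some IGA sequence with constant stepsize $\bar\eta_l$ lies in $D$ together with its minor iterates, and has an accumulation point $\bar x_l$ with*
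$$\|\nabla f(\bar x_l)\|\ge\bar\eta_l^{\,\kappa(n,p)+1/l}.$$
*Consequently, Theorem 2.3 fails for every exponent larger than $\kappa(n,p)$.*

**Proof:** Adding zero functions reduces the claim to $K=3$. If $p<n$, then $\kappa(n,p)=\kappa(n,n)=0$, so we may also assume that $p\ge n$.

Choose disjoint balls $c_l+r_lD_0$, with $0<r_l\le1$, inside a bounded set $D$. Choose $\mu_l$ small enough for Proposition 3.1 and such that $Cr_l^{2-p}\mu_l\le2^{-l}$. Apply the proposition with $\mu=\mu_l$, $\kappa'=\kappa(n,p)+1/(2l)$, and a stepsize $\bar\eta_l\le1/l$ so small that $\bar\eta_l^{1/(2l)}\le r_l$. Call the resulting functions $f_{j,l}$, and set
$$f_j(x):=\sum_{l\ge1}r_l^2\,f_{j,l}\Big(\frac{x-c_l}{r_l}\Big),\qquad j=1,2,3.$$
The series converge in $C^p$. In the $l$th ball, the rescaled trajectory from Proposition 3.1 is an IGA sequence for these functions with the same stepsize, and its gradients are multiplied by $r_l$. The stated bound follows. □

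## 4. Concluding remarks

We have determined the optimal power of the limiting stepsize in a gradient bound that holds at all accumulation points of IGA. In particular, the assumption in [10] that the objective values converge cannot be dropped from the linear estimate in any dimension $n\ge2$. For $n\ge3$ and Lipschitz gradients alone, no estimate by a positive power survives without it.

For $p>n\ge3$, the two expressions in (1.4) reflect two ways of climbing against the gradient. When $p<2n-2$, the extremal trajectories gain height on many small loops. When $p>2n-2$, they gain it on one long coil.

Two refinements remain open here. We do not know whether the logarithm at $p=2n-2$ is necessary, and Theorem 3.1 matches the upper bound only up to a factor $\bar\eta^{o(1)}$. Neither affects the exponent. Finally, our upper bounds use the same order of the partial objectives in every cycle, since this is what makes the error a single vector field. They do not cover reshuffling.
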